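\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{lem}{Lemma}
\newenvironment{lemma}{\begin{lem}}{\hfill{\small$\square$}\end{lem}}
\newtheorem{corol}{Corollary}
\newenvironment{corollary}{\begin{corol}}{\hfill{\small$\square$}\end{corol}}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][\!]{{\it Proof\,#1: }}{{\hfill\mbox{\footnotesize$\blacksquare$}}}

\begin{document}

\title{\bf On the boundedness of networks of fully actuated semi-passive systems under diffusive state coupling: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lazri, Panteley and Lor\'{\i}a \cite{LPL} showed that heterogeneous systems $\dot x_i=f_i(x_i)+u_i$, semi-passive from $u_i$ to $x_i$, have bounded solutions when they are diffusively coupled over a directed graph with a spanning tree. This note proves their result in a few lines, by testing semi-passivity on constant trajectories and then following the unit of largest norm. The bound is explicit and holds for every finite directed graph with non-negative weights.
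\end{abstract}

\begin{lemma}\label{lem:main}
Let the $N$ systems
\begin{equation}\label{unit}
\dot x_i=f_i(x_i)+u_i,\qquad x_i,\,u_i\in\mathbb R^n,\quad i\le N,
\end{equation}
be semi-passive from $u_i$ to $x_i$. That is, for each $i$ there are functions $V_i,H_i:\mathbb R^n\to\mathbb R$ and a number $\rho_i>0$ such that, for every input and along every corresponding trajectory of \eqref{unit},
\begin{equation}\label{sp}
\dot V_i(x_i)\le u_i^\top x_i-H_i(x_i),
\end{equation}
and $H_i(\xi)\ge0$ whenever $|\xi|\ge\rho_i$.\footnote{The notion is due to Pogromsky \cite{Pog}. In \cite{LPL} it is also required that $V_i$ be non-negative and radially unbounded, that $H_i$ be continuous, and that \eqref{strict} below hold. Hence Lemma \ref{lem:main} contains \cite[Lemma 1]{LPL}, in every dimension $n$. Throughout, $|\cdot|$ is the Euclidean norm, and a solution is a locally absolutely continuous function that satisfies the equation almost everywhere. This includes classical solutions.}
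Couple the systems through
\begin{equation}\label{coupling}
u_i=-\sum_{j=1}^N a_{ij}(x_i-x_j),
\end{equation}
with arbitrary weights $a_{ij}\ge0$, and set $\bar\rho:=\max_i\rho_i$. Then every solution of \eqref{unit}, \eqref{coupling} satisfies
\begin{equation}\label{bound}
|x_i(t)|\le\max\big\{\bar\rho,\,|x_1(0)|,\ldots,|x_N(0)|\big\}
\end{equation}
for all $i\le N$ and all $t\ge0$ at which it is defined. If the $f_i$ are continuous, every maximal solution is defined for all $t\ge0$.
\end{lemma}

\begin{proof}
Semi-passivity is used through the following inequality, which is proved below.

\begin{lemma}\label{lem:inward}
If \eqref{sp} holds for the system \eqref{unit}, then $\xi^\top f_i(\xi)\le-H_i(\xi)$ for all $\xi\in\mathbb R^n$.
\end{lemma}

Fix a solution of \eqref{unit}, \eqref{coupling}. To obtain \eqref{bound} we show that
\[
W(t):=\max\big\{\bar\rho^{\,2},\,|x_1(t)|^2,\ldots,|x_N(t)|^2\big\}
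\]
is non-increasing. Each term in this maximum is locally absolutely continuous, hence so is $W$, and it suffices to check that $\dot W\le0$ almost everywhere.

At almost every $t>0$, the function $W$ and all the $x_i$ are differentiable and the equations hold. At such a $t$, $W$ has the same derivative as any term that attains the maximum, because their difference is non-negative and vanishes at $t$. If that term is $\bar\rho^{\,2}$, then $\dot W(t)=0$. Otherwise it is some $|x_k|^2$, with $|x_k|\ge\rho_k$ and $|x_k|\ge|x_j|$ for all $j$. Then $x_k^\top x_j\le|x_k|^2$ by the Cauchy--Schwarz inequality, and Lemma \ref{lem:inward} gives
\begin{equation}\label{key}
\tfrac12\dot W
= x_k^\top f_k(x_k)-\sum_{j=1}^N a_{kj}\big(|x_k|^2-x_k^\top x_j\big)
\le -H_k(x_k)\le0 .
\end{equation}
This proves \eqref{bound}. The last assertion follows because, for a continuous vector field on $\mathbb R^{nN}$, a maximal solution with a finite final time is unbounded \cite[Chapter II]{Hartman}.
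\end{proof}

\vskip 6pt
\begin{proof}[\,of Lemma \ref{lem:inward}]
Under the constant input $u_i\equiv-f_i(\xi)$, the constant function $x_i\equiv\xi$ is a trajectory of \eqref{unit}. Along it $V_i$ is constant, so \eqref{sp} reads $0\le-f_i(\xi)^\top\xi-H_i(\xi)$.
\end{proof}

\vskip 6pt
The proof of the result of \cite{LPL} is now complete. Inequality \eqref{key} also yields the uniform ultimate boundedness that Lazri, Maghenem, Panteley and Lor\'{\i}a \cite{LMPL} later established for graphs with a spanning tree.

\begin{corollary}\label{cor:ult}
In the setting of Lemma \ref{lem:main}, let the $f_i$ be continuous and suppose that, for each $i$, there is a continuous positive function $\psi_i$ with
\begin{equation}\label{strict}
H_i(\xi)\ge\psi_i(|\xi|)\qquad\text{whenever }|\xi|\ge\rho_i .
\end{equation}
Given $r\ge\bar\rho$, let $c:=\min\{\psi_i(s): i\le N,\ \bar\rho\le s\le r\}>0$. Then every maximal solution with $\max_i|x_i(0)|\le r$ satisfies
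\[
\max_i|x_i(t)|\le\bar\rho\qquad\text{for all } t\ge\frac{r^2-\bar\rho^{\,2}}{2c}.
\]
\end{corollary}

\begin{proof}
Suppose that $W(t)>\bar\rho^{\,2}$. Since $W$ is non-increasing, $\bar\rho^{\,2}<W\le r^2$ on $[0,t]$. By \eqref{key} and \eqref{strict}, $\dot W\le-2c$ almost everywhere on that interval. Thus $\bar\rho^{\,2}<W(t)\le r^2-2ct$, and so $t<(r^2-\bar\rho^{\,2})/(2c)$.
\end{proof}

\vskip 6pt
None of these bounds involves the weights, so they are unchanged when \eqref{coupling} is multiplied by a gain $\gamma>0$. We therefore recover both Theorem 1 and Corollary 1 of \cite{LMPL}.\footnote{The supply rate in \cite{LMPL} is $2u_i^\top x_i$. Halving $V_i$, $H_i$ and $\psi_i$ gives \eqref{sp} and \eqref{strict}.}

\begin{remark}\rm
The earlier proofs known to us for graphs with a spanning tree are those of \cite{LPL} and \cite{LMPL}. On a strongly connected graph, both proceed as in \cite{PL}: they add up the storage functions, weighted by a positive left null vector $\mu$ of the Laplacian $L$, and use that $\mathrm{diag}(\mu)L+L^\top\mathrm{diag}(\mu)$ is positive semi-definite. To reach the remaining nodes, \cite{LPL} brings $L$ to block-triangular form, estimates the effect of bounded inputs on each block, and argues by induction. In \cite{LMPL} there are only two blocks. The first needs a spectral-gap estimate, because units near the origin may have $H_i<0$, and the second needs a diagonal Lyapunov matrix for a non-singular $M$-matrix. None of these steps is needed above: \eqref{key} involves only the dynamics of a unit of largest norm, and at that unit each coupling term has the right sign by itself.
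\end{remark}

\begin{remark}\rm
Both ingredients of our proof are classical. The only contribution of this note is to observe that together they settle the problem.

Following an extremal unit is a standard device in consensus theory; see Moreau \cite{Moreau}. For related arguments with nonlinear units, see Yang {\it et al.}\ \cite{Yang}, where the agents share a convex Lyapunov function, and Lee, Trenn and Shim \cite{LTS}, who use the sign of the coupling at the largest of several heterogeneous scalar agents. The same maximum principle underlies the invariant regions of Weinberger \cite{Wein} for parabolic systems and of Slav\'{\i}k \cite{Slavik} for lattice equations.

Lemma \ref{lem:inward} is the dissipation inequality of Willems \cite{Willems} evaluated at an equilibrium. For continuously differentiable $V_i$ it also follows from the argument behind the Hill--Moylan conditions \cite{HM}: since \eqref{sp} is affine in $u_i$, it forces $\nabla V_i(\xi)=\xi$.
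\end{remark}

\begin{remark}\rm
Nothing is lost in Lemma \ref{lem:inward}, since its conclusion implies \eqref{sp} with $V_i(\xi)=|\xi|^2/2$. The argument does rely on the model of \cite{LPL,LMPL}, in which the input acts on every coordinate and the output is the whole state. We make no claim about semi-passive systems coupled through only part of their state.
\end{remark}

\end{document}
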